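\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\x}{\mathbf x}
\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\fmf}{\widehat f_{\mathrm{mf}}}

\begin{document}

\title{The transport equation of wide neural networks from a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the weights of a wide shallow network remain asymptotically independent under gradient descent, and that their distribution solves a nonlinear transport equation. Existence of the limit and the optimal convergence rate $N^{-1/2}$ follow from one contraction estimate, in a metric that gives each neuron its own exponential time weight. The argument applies directly to trainable output weights, Gaussian initializations and linear free-knot splines.
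\end{abstract}

\section{Introduction}
The neurons of a shallow network interact only through the approximation error, which is an average over all of them. In a wide network this average should be almost deterministic, and the neurons almost independent. Yarotsky \cite{Y} turned this picture into a transport equation for the distribution of the weights and tested it on linear splines. That derivation, the main result of \cite{Y}, is formal: it inserts a product ansatz into the equation for the joint density, replaces a sum by its mean, and drops a term. The same limit was studied in \cite{MMN,CB,RV,SS}.

For globally Lipschitz interactions there are three classical ways to justify such a limit. One can construct the characteristic flow and then prove stability in a Wasserstein distance (\cite{D,G}). One can construct the limiting process and then couple it to the finite system (\cite{S}). The most economical way, due to Tanaka, treats the finite and infinite systems as one fixed-point equation with a measure as parameter (\cite{T}; see \cite{CD} for a recent account).

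Networks with trainable output weights are not globally Lipschitz, because the Lipschitz constant of the force on a neuron grows with its output weight. Existing proofs need additional steps at this point. In \cite{CB,MMM} the initial output weights are assumed bounded, and their growth is estimated a priori. In \cite{NP} unbounded initial weights are truncated, and the truncated dynamics is compared with the original one. The result closest to ours, \cite[Theorem 1]{PPP}, gives well-posedness and convergence for sub-Gaussian initializations, stated without a rate. Its proof combines a fixed-point argument, Wasserstein estimates and control of the tails along the evolution, and its smoothness assumption excludes the splines of \cite{Y}. These papers also treat general losses, stochastic gradients or deep networks, which we do not consider.

Our purpose is to remove the additional steps. From Tanaka we take the parametrized fixed-point equation, which we pose on flows of linear growth as in \cite{G}. As in \cite{S}, we apply the law of large numbers only along the limiting trajectories. Exponential time weights (\cite{B}), cutoffs that an energy identity shows to be inactive, and exponential moment conditions (\cite{BCC}) are also standard. The ingredient we have not found elsewhere is to let \emph{the exponent of the time weight depend on the initial weight of the neuron}. Each neuron then absorbs its own Lipschitz constant, and the tails of the initial distribution enter the contraction through a single integral. We need no metric on measures, no compactness argument, no truncation of the weights and no separate stability theorem.

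We state the theorem in section \ref{sec:model} and prove it in sections \ref{sec:contr}--\ref{sec:limit}. In section \ref{sec:stat} we recover the two propositions of \cite{Y} on stationary points. In section \ref{sec:appl} we check the assumptions for standard networks and for splines. Since \cite{Y} states no hypotheses, we have to supply them; Appendix \ref{sec:growth} shows that without any the claim is false.

\section{General theory}
\subsection{The model and the main theorem}\label{sec:model}
Let $\mu$ be a measure on a set $X$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu)$. A neuron with weight $\w\in\R^d$ computes a function $\phi(\w)\in L^2(\mu)$. For a ground truth $f\in L^2(\mu)$, the network and its loss are
\[
\widehat f(\W)=\frac1N\sum_{n=1}^N\phi(\w_n),\qquad L(\W)=\frac12\|\widehat f(\W)-f\|^2 .
\]
Let $D\phi(\w):\R^d\to L^2(\mu)$ be the derivative of $\phi$, so that $D\phi(\w)^*g=\nabla_\w\langle\phi(\w),g\rangle$. With learning rate $N$, as in \cite{Y}, gradient descent reads
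\begin{equation}\label{eq:gd}
\frac{d\w_n}{dt}=-N\nabla_{\w_n}L=-D\phi(\w_n)^*\big(\widehat f(\W)-f\big).
\end{equation}
The transport equation for the distribution $p_t$ of one weight is
\begin{equation}\label{eq:transp}
\frac{\partial p}{\partial t}=\nabla\cdot(p\nabla u),\qquad u(\w,t)=\langle\phi(\w),\fmf(t)-f\rangle,\qquad \fmf(t)=\int\phi\,dp_t .
\end{equation}

We measure the size of a weight by a convex $C$-Lipschitz function $m:\R^d\to[1,\infty)$, where $C>0$. We assume that, for some positive nondecreasing function $b$:
\begin{itemize}
\item[(A1)] $\phi:\R^d\to L^2(\mu)$ is $C^1$, with $\|\phi(\w)-f\|\le m(\w)^2$ and $\|D\phi(\w)\|\le m(\w)$.
\item[(A2)] For all $\vv\in\R^d$ and $s\ge1$, the map $\w\mapsto D\phi(\w)^*(\phi(\vv)-f)$ is Lipschitz on $\{m\le s\}$ with constant $b(s)\,m(\vv)^2$.
\item[(A3)] The initial probability measure $p_0$ satisfies $\int m^4e^{a\,b(am)}dp_0<\infty$ for all $a\ge1$.
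\end{itemize}
The main case is $m(\w)=C(1+|\w|)$ and $b(s)=s$. There (A3) says that $p_0$ has all exponential moments, which is true of Gaussians. Compactly supported measures satisfy (A3) for every $b$.

A \emph{solution} of Eq.\eqref{eq:transp} is a weakly continuous family of probability measures that satisfies the equation in the sense of distributions, with $\int m^2dp_t$ bounded on bounded time intervals.

\begin{theorem}\label{th:main}
Assume (A1)--(A3).
\begin{enumerate}
\item Eq.\eqref{eq:gd} has a unique solution on $[0,\infty)$ for any initial weights. Eq.\eqref{eq:transp} has a unique solution on $[0,\infty)$ starting from $p_0$, and $p_t$ is the image of $p_0$ under the flow $Q_t$ of the field $-\nabla u$.
\item Let the $\w_n(0)$ be independent with law $p_0$, so that the vectors $\vv_n(t)=Q_t(\w_n(0))$ are independent with law $p_t$. For $T>0$ put
\[
\Delta_N=\frac1N\sum_{n=1}^N\sup_{t\le T}|\w_n(t)-\vv_n(t)|^2+\sup_{t\le T}\|\widehat f(\W(t))-\fmf(t)\|^2 .
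\]
Then $\E\min(1,\Delta_N)\le K/N$, with $K$ independent of $N$.
\end{enumerate}
\end{theorem}

Part 2 gives the factorization sought in \cite{Y}. By symmetry and concavity, $\E\min(1,|\w_n(t)-\vv_n(t)|^2)\le K/N$ for each $n$ and $t\le T$. Hence, for any $j\le N$ and any $1$-Lipschitz $\Psi:\R^{jd}\to[0,1]$,
\begin{equation}\label{eq:factor}
\Big|\E\Psi(\w_1(t),\ldots,\w_j(t))-\int\Psi\,dp_t^{\otimes j}\Big|\le\sqrt{Kj/N}.
\end{equation}

\subsection{A contraction on flows}\label{sec:contr}
Fix $T>0$ and any $B>\int m^2dp_0$. Define, in this order,
\[
A=e^{CBT},\qquad \kappa(\w)=2A^2B\,b(Am(\w)),\qquad \Lambda=1+\int m^2e^{2T\kappa}dp_0,\qquad \lambda=2A^2\Lambda .
\]
By (A3), the function $m^2e^{2T\kappa}$ belongs to $L^2(p_0)$. Call a probability measure $q$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\int m^2dq\le B,\qquad\int m^2e^{2T\kappa}dq\le\Lambda .
\end{equation}
Both inequalities are strict for $q=p_0$.

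Let $\mathcal Q$ be the set of continuous maps $(t,\w)\mapsto Q_t(\w)$ from $[0,T]\times\R^d$ to $\R^d$ such that $|Q_t(\w)-\w|\le(e^{CBt}-1)m(\w)/C$. Since $m$ is $C$-Lipschitz, these maps satisfy
\begin{equation}\label{eq:size}
m(Q_t(\w))\le e^{CBt}m(\w)\le Am(\w).
\end{equation}
We give $\mathcal Q$ the metric
\[
\rho(Q,Q')=\sup_{t,\w}\frac{|Q_t(\w)-Q'_t(\w)|}{m(\w)\,e^{(\kappa(\w)+\lambda)t}} .
\]
The denominator is locally bounded, so Cauchy sequences converge locally uniformly and $\mathcal Q$ is complete.

Let $\pi$ be the nearest-point projection of $L^2(\mu)$ onto the ball $\{\|g\|\le B\}$. It is $1$-Lipschitz, and it multiplies each vector by a number in $(0,1]$. For admissible $q$, define the approximation error and the Picard map by
\[
r_t[Q,q]=\int\big(\phi(Q_t(\vv))-f\big)\,dq(\vv),\qquad
(\Gamma_qQ)_t(\w)=\w-\int_0^tD\phi(Q_s(\w))^*\,\pi(r_s[Q,q])\,ds .
\]

\begin{prop}\label{prop:contr}
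For every admissible $q$, the map $\Gamma_q$ sends $\mathcal Q$ to itself, and $\rho(\Gamma_qQ,\Gamma_qQ')\le\frac12\rho(Q,Q')$.
\end{prop}
\begin{proof}
The integrand in $\Gamma_qQ$ is continuous in $(s,\w)$ by dominated convergence. By (A1) and Eq.\eqref{eq:size} its norm is at most $Be^{CBs}m(\w)$. Integrating this bound gives $\Gamma_qQ\in\mathcal Q$.

Write $\delta=\rho(Q,Q')$, $r_s=r_s[Q,q]$ and $r'_s=r_s[Q',q]$. The points $Q_s(\w)$ and $Q'_s(\w)$ lie in the convex set $S_\w=\{m\le Am(\w)\}$. On this set $\phi$ is $Am(\w)$-Lipschitz, so
\begin{equation}\label{eq:res}
\|r_s-r'_s\|\le\int Am\cdot\delta\,m\,e^{(\kappa+\lambda)s}\,dq\le A\Lambda e^{\lambda s}\delta .
\end{equation}
Averaging (A2) shows that $D\phi(\cdot)^*r_s$ is Lipschitz on $S_\w$ with constant $b(Am(\w))\,A^2B=\kappa(\w)/2$. The same is then true of $D\phi(\cdot)^*\pi(r_s)$. Omitting the argument $\w$, we obtain
\[
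\big|D\phi(Q_s)^*\pi(r_s)-D\phi(Q'_s)^*\pi(r'_s)\big|
\le\frac\kappa2|Q_s-Q'_s|+Am\|r_s-r'_s\|
\le\frac\delta2\,m\,(\kappa+\lambda)e^{(\kappa+\lambda)s}.
\]
The integral of the last expression over $[0,t]$ is at most $\frac\delta2\,m\,e^{(\kappa+\lambda)t}$.
\end{proof}

\subsection{The fixed point and the transport equation}\label{sec:fixed}
We now prove part 1 of the theorem. Let $Q$ be the unique fixed point of $\Gamma_q$. Write $r_t=r_t[Q,q]$ and $\pi(r_t)=\theta_tr_t$ with $\theta_t\in(0,1]$. The map $Q$ is $C^1$ in $t$, and
\begin{equation}\label{eq:speed}
\|\partial_t\phi(Q_t(\w))\|\le A^2B\,m(\w)^2 .
\end{equation}
We can therefore differentiate $r_t$ under the integral sign, which gives
\begin{equation}\label{eq:diss}
\frac{d}{dt}\frac{\|r_t\|^2}{2}=-\theta_t\int|D\phi(Q_t(\w))^*r_t|^2dq(\w)\le0 .
\end{equation}
Hence $\|r_t\|\le\|r_0\|\le\int m^2dq\le B$. The projection thus never acts: we can take $\theta_t\equiv1$, and
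\begin{equation}\label{eq:char}
\partial_tQ_t(\w)=-D\phi(Q_t(\w))^*r_t[Q,q].
\end{equation}

For $q=p_0$, let $p_t$ be the image of $p_0$ under $Q_t$. Then $r_t=\fmf(t)-f$, so by Eq.\eqref{eq:char} $Q$ is the flow of $-\nabla u$. For $\psi\in C_c^1(\R^d)$ the chain rule gives
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int\psi\,dp_t=-\int\nabla\psi\cdot\nabla u\,dp_t .
\end{equation}
This is the transport equation. The required moment bound follows from Eq.\eqref{eq:size}.

For $q=q_N:=\frac1N\sum_n\delta_{\w_n(0)}$, Eq.\eqref{eq:char} says that $\w_n(t)=Q_t(\w_n(0))$ solves Eq.\eqref{eq:gd}. Any $q_N$ satisfies (A3) and can itself play the role of $p_0$, so this gives a solution for all initial weights. It is unique because, by (A1) and (A2), the right-hand side of Eq.\eqref{eq:gd} is locally Lipschitz.

For uniqueness in Eq.\eqref{eq:transp} we use the method of characteristics for \emph{linear} equations \cite[Proposition 8.1.8]{AGS}. Suppose that a weakly continuous family of probability measures solves $\partial_tp+\nabla\cdot(p\,\mathbf G)=0$ on $[0,T]$. Suppose also that the Borel field $\mathbf G$ is bounded and Lipschitz in $\w$ on compact sets, uniformly in $t$, and that $\int_0^T\!\int|\mathbf G|\,dp_t\,dt<\infty$. Then $p_t$ is the image of $p_0$ under the flow of $\mathbf G$.

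Given two solutions of Eq.\eqref{eq:transp} starting from $p_0$, choose $B$ larger than $\sup_{t\le T}\int m^2dp_t$ for both. For either of them $\|\fmf-f\|\le B$, so $|\nabla u|\le Bm$, and $\nabla u$ is $Bb(s)$-Lipschitz on $\{m\le s\}$. By Gronwall's inequality the flow of $-\nabla u$ belongs to $\mathcal Q$. By the quoted fact this flow carries $p_0$ to $p_t$, so it is the fixed point of $\Gamma_{p_0}$. The two solutions therefore coincide. In particular, the solutions constructed for different $T$ and $B$ agree, and part 1 is proved.

\subsection{The large-width limit}\label{sec:limit}
Let $Q$ be the fixed point of $\Gamma_{p_0}$, and let $K_1,K_2,K_3$ denote constants independent of $N$. Consider the sampling error along the limiting trajectories,
\[
\varepsilon_t=r_t[Q,q_N]-r_t[Q,p_0]=\frac1N\sum_{n=1}^N\big(\phi(\vv_n(t))-\E\phi(\vv_n(t))\big),\qquad \varepsilon=\sup_{t\le T}\|\varepsilon_t\| .
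\]
Both $\varepsilon_0$ and the derivative $\dot\varepsilon_t$ are averages of $N$ independent centered vectors in a Hilbert space, where variances add. Since $\varepsilon\le\|\varepsilon_0\|+\int_0^T\|\dot\varepsilon_t\|dt$, assumption (A1), Eq.\eqref{eq:speed} and Minkowski's inequality give
\[
\E\varepsilon^2\le\frac{(1+TA^2B)^2}{N}\int m^4dp_0=\frac{K_1}{N} .
\]

Chebyshev's inequality, applied to the two averages in Eq.\eqref{eq:adm}, shows that $q_N$ is admissible with probability at least $1-K_2/N$. In that case let $Q^N$ be the fixed point of $\Gamma_{q_N}$, so that $\w_n(t)=Q^N_t(\w_n(0))$. By Proposition \ref{prop:contr},
\[
\delta:=\rho(Q^N,Q)\le\rho(\Gamma_{q_N}Q^N,\Gamma_{q_N}Q)+\rho(\Gamma_{q_N}Q,\Gamma_{p_0}Q)\le\frac\delta2+AT\varepsilon,
\]
that is, $\delta\le2AT\varepsilon$. The definition of $\rho$ and Eqs.\eqref{eq:adm},\eqref{eq:res} now give
\[
\Delta_N\le\Lambda e^{2\lambda T}\delta^2+\big(A\Lambda e^{\lambda T}\delta+\varepsilon\big)^2\le K_3\varepsilon^2 .
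\]
Therefore $\E\min(1,\Delta_N)\le(K_1K_3+K_2)/N$. This completes the proof of Theorem \ref{th:main}.\qed

\subsection{Stationary points}\label{sec:stat}
Put $L_{\mathrm{mf}}(p_t)=\frac12\|\fmf(t)-f\|^2$. By Theorem \ref{th:main}, $L(\W(t))$ converges to $L_{\mathrm{mf}}(p_t)$ in probability, uniformly on $[0,T]$. Eq.\eqref{eq:diss} with $\theta_t\equiv1$ is the dissipation identity of \cite{Y}:
\begin{equation}\label{eq:loss}
\frac{d}{dt}L_{\mathrm{mf}}(p_t)=-\int|\nabla u(\w,t)|^2dp_t(\w).
\end{equation}
The two propositions of \cite{Y} now follow essentially by the original arguments, which we include for completeness.

\begin{prop}
For the solution in Theorem \ref{th:main} and any fixed $t$, the following are equivalent:
\[
\text{(i) }\tfrac{d}{dt}L_{\mathrm{mf}}(p_t)=0;\qquad
\text{(ii) }\nabla u(\cdot,t)=0\text{ on }\operatorname{supp}p_t;\qquad
\text{(iii) }\tfrac{\partial p}{\partial t}=0\text{ at time }t.
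\]
Suppose they hold, that $\phi(\w)=w_0\widetilde\phi(\widetilde\w)$ for $\w=(w_0,\widetilde\w)$, and that the functions $\widetilde\phi(\widetilde\w)$ with $\w\in\operatorname{supp}p_t$ span a dense subspace of $L^2(\mu)$. Then $L_{\mathrm{mf}}(p_t)=0$.
\end{prop}
\begin{proof}
Eq.\eqref{eq:loss} and the continuity of $\nabla u$ give (i)$\Leftrightarrow$(ii). Eq.\eqref{eq:weak} gives (ii)$\Rightarrow$(iii). Assuming (iii), take $\psi(\w)=\chi(\w/k)u(\w,t)$ in Eq.\eqref{eq:weak}, where $\chi\in C_c^1$ and $\chi(0)=1$. The term containing $\nabla\chi$ is $O(k^{-1}\int m^3dp_t)$. Letting $k\to\infty$ we get $\int|\nabla u|^2dp_t=0$, which is (i). Finally, the $w_0$-component of (ii) makes $\fmf(t)-f$ orthogonal to a dense subspace.
\end{proof}

\section{Application to standard networks and splines}\label{sec:appl}
If $D\phi$ is locally Lipschitz and grows at most linearly, then (A1) holds with $m=C(1+|\w|)$ for large $C$. Assumption (A2) then holds whenever $b(s)$ bounds the Lipschitz constant of $D\phi$ on $\{m\le s\}$. This covers the first model below. The second uses the fact that (A2) tests $D\phi$ only against the functions $\phi(\vv)-f$.

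\subsection{Networks with one hidden layer}
Let $X\subset\R^\nu$, $\overline\x=(\x,1)$, $\w=(c,\mathbf a)$ and $\phi(\w,\x)=c\,\sigma(\mathbf a\cdot\overline\x)$. Suppose that $\sigma'$ is bounded and Lipschitz, and that $\int|\overline\x|^4d\mu<\infty$. This allows any finite training set. For a constant $K_\sigma$ depending only on $\sigma$,
\[
|\nabla_\w\phi(\w,\x)|\le K_\sigma(1+|\w|)|\overline\x|,\qquad
|\nabla_\w\phi(\w,\x)-\nabla_\w\phi(\w',\x)|\le K_\sigma(1+|\w|)|\overline\x|^2|\w-\w'| .
\]
Taking $L^2(\mu)$ norms gives (A1) and (A2) with $m=C(1+|\w|)$ and $b(s)=s$, for large $C$. Theorem \ref{th:main} thus holds for every $p_0$ with all exponential moments. If $\sigma$ is also bounded, the same estimates hold with $|c|$ in place of $|\w|$. We can then take $m=C(1+|c|)$, and the distribution of $\mathbf a$ is unrestricted.

\subsection{Linear free-knot splines}
Let $\mu$ be the Lebesgue measure on $[0,1]$, let $f$ be bounded, and let $\phi(\w,x)=c(x-h)_+$ with $\w=(c,h)$. The map $h\mapsto(x-h)_+$ is $C^1$ with values in $L^2(\mu)$, with derivative $-\mathbf 1_{\{x>h\}}$. Indeed, the Taylor remainder for an increment $\eta$ has norm at most $|\eta|^{3/2}$, and the derivative changes by at most $|\eta|^{1/2}$.

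Take $m=(2+\|f\|_\infty)(1+|\w|)$. Then $\|\phi(\w)-f\|_\infty\le m(\w)^2$ and $\|D\phi(\w)\|\le m(\w)$, which gives (A1). For bounded $g$, the vector
\[
D\phi(\w)^*g=\Big(\int_0^1g(x)(x-h)_+dx,\ -c\int_0^1g(x)\mathbf 1_{\{x>h\}}dx\Big)
\]
satisfies $|D\phi(\w)^*g-D\phi(\w')^*g|\le(2+|c|)\|g\|_\infty|\w-\w'|$. Choosing $g=\phi(\vv)-f$ gives (A2) with $b(s)=s$. The reduced model $\phi(h,x)=(x-h)_+$ is handled in the same way.

In the experiments of \cite{Y} every ground truth is bounded, and every initial distribution is Gaussian or compactly supported. Theorem \ref{th:main} therefore applies to all of them. It does not cover ReLU networks with trainable input weights or with atomic $\mu$, where $\phi$ is in general not $C^1$.

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
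\bibitem{B} A. Bielecki. Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. \emph{Bull. Acad. Polon. Sci. Cl. III} 4, 1956.
\bibitem{BCC} F. Bolley, J. A. Ca\~nizo, J. A. Carrillo. Stochastic mean-field limit: non-Lipschitz forces and swarming. arXiv:1009.5166.
\bibitem{CD} L.-P. Chaintron, A. Diez. Mean-field limits \`a la Tanaka and large deviations for particle systems with network interactions. arXiv:2510.04894.
\bibitem{CB} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. arXiv:1805.09545.
\bibitem{D} R. L. Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.} 13, 1979.
\bibitem{G} F. Golse. On the dynamics of large particle systems in the mean field limit. arXiv:1301.5494.
\bibitem{MMM} S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. arXiv:1902.06015.
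\bibitem{MMN} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{NP} P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.
\bibitem{PPP} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\bibitem{RV} G. Rotskoff, E. Vanden-Eijnden. Trainability and accuracy of neural networks: an interacting particle system approach. arXiv:1805.00915.
\bibitem{SS} J. Sirignano, K. Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. arXiv:1805.01053.
\bibitem{S} A.-S. Sznitman. Topics in propagation of chaos. In \emph{Lecture Notes in Math.} 1464, Springer, 1991.
\bibitem{T} H. Tanaka. Limit theorems for certain diffusion processes with interaction. In \emph{Stochastic Analysis (Katata/Kyoto, 1982)}, North-Holland, 1984.
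\bibitem{Y} D. Yarotsky. Collective evolution of weights in wide neural networks. arXiv:1810.03974.
\end{thebibliography}

\appendix
\section{Supplementary material}
The following two examples are not used in the proof. In both, $X$ is a single point of unit mass, $d=1$, and $p_0$ is the standard Gaussian.

\subsection{Sharpness of the estimates (Theorem \ref{th:main} and Eq.\eqref{eq:factor})}
Take the linear model $\phi(w)=w$ from the appendix of \cite{Y}, with $f=0$. Then $p_t=p_0$ and $\fmf=0$, while $\widehat f(\W(t))=e^{-t}\widehat f(\W(0))$ is Gaussian with variance $e^{-2t}/N$. The order $1/N$ in Theorem \ref{th:main} is therefore optimal. Moreover, $N^{-1/2}\sum_nw_n(t)$ is Gaussian with variance $e^{-2t}$, whereas under $p_t^{\otimes N}$ its variance is $1$. So Eq.\eqref{eq:factor} gives asymptotic independence of any $o(N)$ weights, but this cannot extend to all $N$ weights.

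\subsection{The need for a growth condition (assumption (A1))}\label{sec:growth}
Take $\phi(w)=|w|^\gamma$ with $\gamma>2$, and $f>\int|w|^\gamma dp_0$. The error $r=\widehat f-f$ satisfies $\dot r=-\frac rN\sum_n\phi'(w_n)^2$. It keeps its sign and does not grow in absolute value, so the weights stay bounded and Eq.\eqref{eq:gd} is solvable for all times. With probability tending to one $r(0)<0$, and then $\tau(t)=-\int_0^tr\,ds\ge0$. Integrating Eq.\eqref{eq:gd} gives
\[
|w_n(t)|^{2-\gamma}=|w_n(0)|^{2-\gamma}-\gamma(\gamma-2)\tau(t).
\]
The left-hand side is positive for every $n$, so $\gamma(\gamma-2)\tau(t)<(\max_n|w_n(0)|)^{2-\gamma}$. This bound tends to $0$ in probability as $N\to\infty$. Hence $w_1(t)-w_1(0)\to0$ in probability, and the limiting distribution is $p_0$ at all times. But the constant family $p_t=p_0$ does not solve Eq.\eqref{eq:transp}, since $p_0\,u'$ is a nonzero multiple of $e^{-w^2/2}|w|^{\gamma-2}w$, which is not constant. Thus the quadratic growth of $\phi$ allowed by (A1) cannot be replaced by any higher power.

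\end{document}
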